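# Which Widths Make Gradient Flow Succeed? Polynomial Networks at Small Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial network whose layers are as wide as its intrinsic dimensions has no spurious valleys, whatever the data. We ask whether some width, again independent of the data, makes gradient flow on the square loss succeed from a small initialization.

For one-hidden-layer networks with monomial activation, and for parallel sums of deep monomial networks, we give such a width and an initialization. The width is explicit and exponentially large. Gaussian initialization also works with high probability, at a larger width. On every dataset, once the initialization is small enough, the flow with an arbitrarily weak homogeneous penalty ends within a prescribed factor of the global minimum. Without a penalty it ends at a global minimum, provided that it stays in a fixed ball.

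We also show that the absence of spurious valleys gives no such guarantee. From small Gaussian initialization, quadratic networks need width exponential in the input dimension. With the activation $t+t^3$ or $\tanh$, the flow fails almost surely on three data points, at every depth and every width.

## 1. Introduction

Venturi et al. (2019) proved that a one-hidden-layer network has no spurious valleys once its width reaches its *intrinsic dimension*, the dimension of the space spanned by its neurons. Pollaci (2023) extended this to every depth. For polynomial activations these widths are finite and do not depend on the dataset. Pollaci presents them as a guarantee, under suitable assumptions, that gradient descent succeeds.

These theorems provide a descending path, but gradient descent need not follow it. We therefore study the dynamical question directly: *is there a width, depending only on the architecture, at which gradient flow succeeds on every dataset?*

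We start the flow at $\sigma\xi$, where $\xi$ is a fixed *shape* and the *scale* $\sigma$ is small. In this regime the network has to learn its features, and it cannot be linearized around its initialization. The trajectory passes near a sequence of degenerate saddles, which has been described in full only for special models or data. Our first result needs no such description. All networks in this paper have no biases and are trained on the square loss.

**Theorem 1.1.** *Consider one-hidden-layer networks with activation $t^r$, $r\ge2$, and fixed input and output dimensions. Let $\varepsilon>0$. There are an explicit width and a shape $\xi$ such that the following hold on every dataset.*

1. *Add to the error any positive multiple of $\sum_i|u_i|^{r+1}$, where $u_i$ collects the weights of neuron $i$. For all small enough $\sigma$, gradient flow from $\sigma\xi$ converges to a point whose objective is at most $1+\varepsilon$ times the global minimum.*
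2. *Add no penalty, and fix any ball in parameter space. For all small enough $\sigma$, if gradient flow from $\sigma\xi$ stays in that ball, then it converges to a global minimum.*

*At a larger width, still independent of the data, a Gaussian shape has these properties with high probability.*

The precise statements are Theorem 3.3 and Corollary 3.4. They also cover parallel sums of deep monomial networks. For even $r\ge4$ and output weights fixed to one, they give an error bound on representable data with neither a penalty nor a boundedness assumption. The threshold on $\sigma$ depends on the dataset, but the width and the shape do not.

Our widths are far larger than the intrinsic dimensions. The second result shows that, for Gaussian shapes, such a gap is unavoidable. It also shows that Theorem 1.1 does not extend to all polynomial activations.

**Theorem 1.2.** *Let $\xi$ be standard Gaussian, and use no penalty.*

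1. *For the activation $t^2$, one hidden layer of width $h$, and $n\ge2$ inputs, there is a dataset that two neurons fit exactly but on which gradient flow fails for all small $\sigma$, with probability at least $1-Che^{-cn}$. Here $c,C>0$ are absolute constants.*
2. *For the activation $t+t^3$ or $\tanh$, there is a dataset of three points on which gradient flow almost surely fails for all small $\sigma$, at every depth and all hidden widths at least three.*

The precise statements are Theorems 4.1 and 4.3.

### 1.1. Overview

Section 2 fixes the setting. Section 3 presents the positive result and Section 4 the negative ones. Section 5 discusses earlier work, and Section 6 lists what remains open. The main text sketches the proofs, and Appendices A, B and C give them in full.

## 2. Neural Networks

### 2.1. Networks and Blocks

A *fully connected network* with $l$ hidden layers and activation $\rho$ computes
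$$x\mapsto W_l\,\rho(W_{l-1}\cdots\rho(W_0x)).$$
The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

**Definition 2.1.** A *block* is a homogeneous polynomial map $\Phi$, of degree $p\ge3$, from $\mathbb R^k$ to a finite-dimensional space of functions $\mathbb R^n\to\mathbb R^q$. Its *intrinsic dimension* $D$ is the dimension of the span of its image. It is *signed* if for every $u$ there is $u'$ with $|u'|=|u|$ and $\Phi(u')=-\Phi(u)$. The associated network of *width* $h$ is
$$f_\theta=\sum_{i=1}^h\Phi(u_i),\qquad \theta=(u_1,\dots,u_h).$$
We call the $u_i$ *units*.

**Example 2.2.**

(a) The block $\Phi(a,w)(x)=a\langle w,x\rangle^r$, with $a\in\mathbb R^q$ and $r\ge2$, gives the fully connected network with one hidden layer. It is signed, with $p=r+1$, $k=n+q$ and $D=q\binom{n+r-1}{r}$.

(b) Any fully connected network with activation $t^r$, $r\ge2$, and $l\ge1$ hidden layers is a signed block, with $p=1+r+\dots+r^l$. Then $f_\theta$ is a parallel sum of $h$ deep networks, and $D$ is $q$ times the last intrinsic dimension of Pollaci (2023).

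(c) The block $\Phi(w)(x)=\langle w,x\rangle^r$, with $r\ge4$ even, describes symmetric tensor decomposition with nonnegative coefficients. It is not signed.

### 2.2. Training

For a finite dataset $\mathcal T$ and $\lambda\ge0$, put
$$\mathrm{err}(\theta)=\frac1{|\mathcal T|}\sum_{(x,y)\in\mathcal T}|f_\theta(x)-y|^2,\qquad \Omega(\theta)=\sum_i|u_i|^p,\qquad E=\mathrm{err}+\lambda\Omega .$$
The penalty $\Omega$ is the analogue of weight decay that has the same homogeneity as the network. We write $E^*$ for the infimum of $E$ over all parameters and all widths.

*Gradient flow* is the solution of $\dot\theta=-\nabla E(\theta)$ with $\theta(0)=\sigma\xi$. It exists for all $t\ge0$, because $\int|\dot\theta|^2\le E(\theta(0))$.

### 2.3. Algebraic Tools

For a homogeneous polynomial $P$ on $\mathbb R^k$, let $\|P\|=\max_{|u|=1}|P(u)|$. We write $\hat u=u/|u|$, and $\nabla_S$ for the gradient on the unit sphere. We use three classical results.

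- If $P$ is homogeneous of degree $p$, then $|\nabla P(u)|\le p\|P\||u|^{p-1}$ (Kellogg, 1928).
- A subset of $\mathbb R^v$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{v-1}$ connected components (Milnor, 1964).
- Let $E$ be real analytic, or $C^2$ and semialgebraic. Near each critical point $\bar\theta$ we have $|\nabla E|\ge c|E-E(\bar\theta)|^\vartheta$, for some $c>0$ and $\vartheta\in[\frac12,1)$ (Łojasiewicz, 1963; Kurdyka, 1998).

The last result has a standard consequence.

**Lemma 2.3.** *Let $E$ be as in the last item, and let $B$ be a closed ball. Then $E$ has finitely many critical values on $B$. There is a bounded function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that every arc of gradient flow in $B$ along which $E$ drops by at most $\eta$ has length at most $\omega(\eta)$.*

*Proof.* By the inequality and compactness, the set $\mathcal C$ of critical values on $B$ is finite, and
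$$|\nabla E|\ge c\min\{1,\operatorname{dist}(E,\mathcal C)\}^\vartheta\quad\text{on }B$$
for some $c>0$ and $\vartheta<1$. The length of an arc is $\int|dE|/|\nabla E|$, and the reciprocal of the lower bound is integrable over the interval $E(B)$. □

In particular, a bounded trajectory converges to a critical point. Also, a trajectory that starts close enough to a local minimum stays close to it and ends at the same value of $E$.

## 3. Success at a Data-Independent Width

**Setup 3.1.** Fix a block with invariants $k,p,D$, and fix $\kappa\in(0,\frac12]$. Put
$$N=(4p)^{(D+1)(k+1)},\qquad \zeta=\frac{\kappa}{12p},\qquad \beta=\frac{\kappa\zeta}{128}.$$

**Definition 3.2.** A shape $\xi=(\xi_1,\dots,\xi_h)$ is *graded* if there are disjoint sets $G_1,\dots,G_N$ of indices of nonzero units such that:

- for each $j$, every unit vector is within $\zeta$ of some $\hat\xi_i$ with $i\in G_j$;
- $|\xi_{i'}|\le\beta|\xi_i|$ whenever $i\in G_j$ and $i'\in G_{j+1}$.

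The remaining units are arbitrary. The sphere has a $\zeta$-net with at most $(3/\zeta)^k$ points, so graded shapes exist whenever
$$h\ \ge\ (4p)^{(D+1)(k+1)}\,(36p/\kappa)^k .$$

**Theorem 3.3** (Finite width theorem)**.** *Consider Setup 3.1 with a graded shape $\xi$, and let $\mathcal T$ be any dataset.*

1. *Let the block be signed and $\lambda>0$. For all small enough $\sigma$, gradient flow converges to a point with $E\le(1+4\kappa)E^*$.*
2. *Let the block be signed and $\lambda=0$, and let $B$ be a closed ball. For all small enough $\sigma$, if gradient flow stays in $B$, then it converges to a point with $\mathrm{err}=E^*$.*
3. *Take the block of Example 2.2(c) and $\lambda=0$. Suppose that the inputs have norm at most one, and that the labels come from a network $f_{\theta^*}$ of any width. For all small enough $\sigma$, gradient flow converges to a point with $\mathrm{err}\le4\kappa^2\Omega(\theta^*)^2$.*

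*The threshold on $\sigma$ may depend on $\xi$, $\mathcal T$, $\lambda$ and $B$.*

The width in part 1 does not depend on $\lambda$. Thus one network and one shape come arbitrarily close to the least possible error on every dataset, if $\lambda$ and then $\sigma$ are taken small.

**Corollary 3.4.** *For every $\delta>0$ there is $h_0=h_0(k,p,D,\kappa,\delta)$ with the following property. If $h\ge h_0$ and $\xi$ is standard Gaussian, then with probability at least $1-\delta$ the conclusions of Theorem 3.3 hold for all datasets simultaneously.*

*Proof.* Choose a shape that satisfies Definition 3.2 with $\zeta/2$ and $\beta/2$. There are small disjoint balls around the units in its groups such that any shape with a unit in each ball is graded. Each ball has positive Gaussian measure. □

The width that this argument gives for Gaussian shapes is doubly exponential.

### 3.1. Proof of Theorem 3.3 (sketch)

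Apart from a time bounded independently of $\sigma$, the trajectory sits on plateaus near critical points. Different plateaus have different critical values. By Carathéodory's theorem, a critical value at any width is already a critical value at width $D+1$. So there are at most $N$ plateaus, *however wide the network is*.

On a plateau the residual is almost constant. If the plateau is not nearly optimal, a well-aligned unit of size $s$ would blow up in a time of order $s^{2-p}$, so the plateau must end before then. Since $p>2$, much smaller units hardly move in that time. Each plateau therefore spoils at most one more of the groups $G_j$, and a fresh group is always available. The trajectory cannot remain on any such plateau forever.

## 4. Failure Without Spurious Valleys

### 4.1. The Idea

Both failures happen when the first feature to be learned drags every neuron with it. In high dimension, Gaussian neurons have almost equal norms, so none is left behind unless the width is exponential. If the activation has a linear term, small neurons grow at the same relative rate as large ones, so none is left behind at any width.

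### 4.2. The Failure Theorems

For $n\ge2$, let
$$\mathcal T_n=\{(n^{-1/4}e_1,-\sqrt n)\}\cup\{(e_j,1):2\le j\le n\}.$$
The zero function has error less than $2$. The two-neuron network $(x_2+\dots+x_n)^2-nx_1^2$ has error $0$.

**Theorem 4.1** (Exponential width)**.** *There are absolute constants $c,C>0$ with the following property. Train the network $\sum_{i=1}^ha_i\langle w_i,x\rangle^2$ on $\mathcal T_n$, with a standard Gaussian shape. With probability at least $1-Che^{-cn}$, for every $\lambda\in[0,c/n]$ and all small enough $\sigma$, gradient flow stays in a ball independent of $\sigma$ and converges to a point with $\mathrm{err}\ge1$.*

For $\lambda=0$, this landscape has no spurious valleys once $h\ge2n+1$ (Venturi et al., 2019). A standard strict saddle argument shows that, for bounded trajectories, the exponential order is the right one.

**Proposition 4.2.** *There is an absolute constant $C'$ with the following property. Take the same network with $h\ge e^{C'n}$, a standard Gaussian shape and $\lambda=0$. Fix any dataset and any $\sigma>0$. With probability at least $1-e^{-n}$, gradient flow is either unbounded or converges to a global minimum.*

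For the second failure, let $\rho$ be real analytic, odd and not linear, with $\rho'>0$. Assume that $\rho$ is convex on $(0,\infty)$, in which case put $s=1$, or concave there, in which case put $s=-1$. Examples are $t+t^3$ and $\tanh$. Let
$$\mathcal T_\rho=\{((1,0),\,1+4s),\ ((1,1),\,1-2s),\ ((1,-1),\,1-2s)\}.$$
The best constant prediction has error $8$.

**Theorem 4.3** (No width suffices)**.** *Train a fully connected network with activation $\rho$ on $\mathcal T_\rho$, with no penalty. Let the number $l\ge1$ of hidden layers and their widths be arbitrary. For almost every shape $\xi$ and all small enough $\sigma$, gradient flow converges to a local minimum with $\mathrm{err}=8$. If all hidden widths are at least three, the global minimum is $0$.*

For $\rho=t+t^3$, this includes all the widths at which Theorem 3.7 of Pollaci (2023) excludes spurious valleys.

### 4.3. Proofs of Theorems 4.1 and 4.3 (sketch)

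In Theorem 4.1, the $n-1$ positive labels make every $a_i$ positive, with $2a_i^2>w_{i1}^2$, before any neuron becomes large. The negative label cannot reverse this inequality. Overshooting a positive label could reverse it, but Lemma 2.3 bounds the total overshoot. So the network stays nonnegative forever.

In Theorem 4.3, the network is almost linear near the origin, and it escapes along weight matrices of rank one. Up to sign symmetries, all its weights are then positive, except for those on the second input, which are negligible. Such a network bends the wrong way along the line through the three inputs.

## 5. Related Work

The question comes from the landscape theorems of Venturi et al. (2019) and Pollaci (2023). Sums of homogeneous blocks with a matching penalty, their optimality condition, and the removal of redundant units by linear dependence appear in Haeffele & Vidal (2017). Those results concern the landscape and not the flow.

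Global convergence is known in the lazy regime, where the weights barely move (Chizat et al., 2019). Outside that regime, the closest result is that of Chizat & Bach (2018), extended by Petit et al. (2026): at infinite width, the flow can converge only to a global minimizer. Their escape mechanism, in which a well-aligned unit must grow, is also ours. Passing from infinite to finite width gives widths that depend on the data and on the initialization scale. Chizat (2022) obtains quantitative, problem-dependent widths when directions move more slowly than masses.

Polynomial widths are known for structured targets (Mahankali et al., 2023; Glasgow et al., 2025) and for modified dynamics in tensor decomposition (Wang et al., 2020; Ge et al., 2021). Tsipory et al. (2026) treat dynamics with added noise. We know of no earlier data-independent width for noiseless gradient flow from vanishing initialization on general monomial networks.

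The picture of plateaus, during which dormant units follow a homogeneous flow, is developed by Li et al. (2021), Razin et al. (2021), Kumar & Haupt (2024) and Kunin et al. (2025). Pesme & Flammarion (2023) establish it in full for diagonal linear networks. What we add is a bound on the number of plateaus that is independent of the width, and the use of one scale of units per plateau.

On the negative side, Arjevani et al. (2025) show that wide polynomial networks can have bad local minima with basins of positive measure. Our theorems show that Gaussian initialization can fall into such basins with high probability. Boursier & Flammarion (2024) show that early alignment can defeat two-layer ReLU networks at any width. Theorem 4.3 uses the same phenomenon, for analytic activations and at every depth. Proposition 4.2 adapts the arguments of Soltanolkotabi et al. (2019) and Lee et al. (2019).

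## 6. Conclusions and Future Work

For shallow and parallel monomial networks, a data-independent width does make gradient flow succeed from small initialization, given a weak penalty or bounded trajectories. It is not the width that removes spurious valleys. For quadratic networks with Gaussian initialization the two differ exponentially, and for $t+t^3$ only the second is finite.

Three questions remain open. We do not know whether the boundedness assumption in Theorem 3.3(2) can be removed. Our positive result does not cover deep fully connected networks, where small units in different layers interact. Finally, we give no bound on the threshold for $\sigma$ or on the training time, and we do not know whether Gaussian shapes need doubly exponential width when $r\ge3$.

## A. Proof of Theorem 3.3

Define the homogeneous polynomial of degree $p$
$$P_\theta(u)=\frac2{|\mathcal T|}\sum_{(x,y)\in\mathcal T}\langle y-f_\theta(x),\Phi(u)(x)\rangle .$$
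Under gradient flow, every unit obeys the same equation:
$$\dot u=\nabla P_\theta(u)-\lambda p|u|^{p-2}u. \tag{1}$$
For $u\ne0$, Euler's identity turns this into
$$\frac{d}{dt}|u|=p|u|^{p-1}\big(P_\theta(\hat u)-\lambda\big),\qquad \frac{d}{dt}\hat u=|u|^{p-2}\nabla_SP_\theta(\hat u). \tag{2}$$
Put
$$M_\theta=\|P_\theta\|+\lambda,\qquad m_\theta=\max_{|u|=1}P_\theta(u)-\lambda .$$
We call a critical point *improvable* if $m_\theta>\kappa M_\theta$. This implies $M_\theta>0$.

**Lemma A.1.** *For every width, every dataset and every $\lambda\ge0$, the function $E$ has at most $N$ critical values.*

*Proof.* Let $\theta$ be critical. The vector $\sum_i(\Phi(u_i),|u_i|^p)$ lies in a space of dimension $D+1$. By Carathéodory's theorem for cones, it equals
$$\sum_{i\in I}t_i^p\,(\Phi(u_i),|u_i|^p)$$
for some $t_i\ge0$ and $|I|\le D+1$. Let $\theta'$ consist of the units $t_iu_i$, $i\in I$, padded with zeros to width $D+1$. Then $\theta'$ has the same $f$, $\Omega$, $E$ and $P$ as $\theta$. The right side of (1) is positively homogeneous in $u$, so $\theta'$ is critical.

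We may therefore assume $h=D+1$. The critical set is the projection of the real algebraic set
$$z_i^4=|u_i|^2,\qquad \nabla P_\theta(u_i)=\lambda p\,z_i^{2p-4}u_i\qquad(1\le i\le D+1).$$
These equations have degree at most $2p$ in $(D+1)(k+1)$ variables. By Milnor's bound, the set has at most $N$ components. By Lemma 2.3, $E$ takes only countably many values on it. Since $E$ is continuous, it is constant on each component. □

We measure time along a trajectory by the clock
$$S(t)=\int_0^tM_{\theta(t')}\,dt'.$$

**Lemma A.2.** *If $u(0)\neq0$ and $2pS(t)|u(0)|^{p-2}<\zeta$, then $|u(t)-u(0)|\le\zeta|u(0)|$.*

*Proof.* By (1) and Kellogg's inequality, $|\dot u|\le p|u|^{p-1}\dot S$. As long as $|u-u(0)|\le\zeta|u(0)|$, we have $|u|^{p-1}\le2|u(0)|^{p-1}$. During that time, and up to time $t$,
$$|u-u(0)|\le2pS(t)|u(0)|^{p-1}<\zeta|u(0)|.$$
So the bound $\zeta|u(0)|$ is not reached by time $t$. □

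**Lemma A.3.** *There is $\delta_0\in(0,\kappa/4]$, depending only on $k,p,\kappa$, with the following property. Let $\bar P$ be a homogeneous polynomial of degree $p$, and let $M=\|\bar P\|+\lambda>0$. Let $J$ be a time interval with first point $t_0$, on which $\|P_{\theta(t)}-\bar P\|\le\delta_0M$. Suppose that some nonzero unit satisfies*
$$\bar P(\hat u(t_0))-\lambda\ge\tfrac34\kappa M.$$
*Then $J$ is bounded, and $S$ increases on $J$ by at most $8/(\kappa p|u(t_0)|^{p-2})$.*

*Proof.* Consider the compact family of functions $V=P-\mu$ on the unit sphere, where $P$ is homogeneous of degree $p$, $\mu\ge0$ and $\|P\|+\mu=1$. By Sard's theorem, each $V$ has a regular value $b\in(\kappa/2,3\kappa/4)$. For all $V'$ near $V$, the norm $|\nabla_SV'|$ is then bounded below on $\{V'=b\}$. By a finite cover, there is $\delta_0\le\kappa/4$ such that every $V$ in the family has a level $b\in(\kappa/2,3\kappa/4)$ on which $|\nabla_SV|\ge2p\delta_0$.

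Apply this to $V=(\bar P-\lambda)/M$. Kellogg's inequality gives $|\nabla_SP_{\theta(t)}/M-\nabla_SV|\le p\delta_0$ on $J$. By (2), $V(\hat u)$ has positive derivative whenever it equals $b$. It starts above $b$, so it stays above $b$. Hence, on $J$,
$$P_{\theta(t)}(\hat u)-\lambda\ge(b-\delta_0)M\ge\kappa M/4.$$
By (2) and $p\ge3$,
$$\frac d{dt}|u|^{2-p}\le-\frac{p\kappa M}4 .$$
Since $|u|^{2-p}$ stays positive, $J$ has length at most $4/(\kappa pM|u(t_0)|^{p-2})$. Finally, $\dot S\le2M$ on $J$. □

**Proposition A.4.** *Let $\xi$ be graded and let $B$ be a closed ball. Let $e$ be a number such that every critical point with $E>e$ is improvable. For all small enough $\sigma$, if gradient flow stays in $B$, then its limit satisfies $E\le e$.*

*Proof.* **Constants.** Let $K$ be the set of critical points in $B$, let $\mathcal C=E(K)$, and let $K_+=K\cap\{E>e\}$. The set $\mathcal C$ is finite, so $K_+$ is compact. If $K_+$ is empty there is nothing to prove. Otherwise $M_\theta$ is bounded below on $K_+$ by a positive number. Choose $\delta,\eta,\gamma>0$ in this order, so that:

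- $\|P_\theta-P_{\bar\theta}\|\le\delta_0M_{\bar\theta}$ whenever $\bar\theta\in K_+$ and $|\theta-\bar\theta|\le2\delta$;
- $\omega(2\eta)\le\delta$, with $\omega$ from Lemma 2.3, and distinct elements of $\mathcal C$ differ by more than $2\eta$;
- for every $\theta\in B$ with $|\nabla E(\theta)|\le\gamma$, there is $\bar\theta\in K$ with $|\theta-\bar\theta|\le\delta$ and $|E(\theta)-E(\bar\theta)|\le\eta$.

The last choice is possible by compactness. Put
$$S_0=\gamma^{-2}\,\max_BE\ \max_BM_\theta .$$
None of these constants depends on $\sigma$. Let $\sigma$ be so small that
$$2pS_0\,(\sigma\max_i|\xi_i|)^{p-2}<\zeta/2. \tag{3}$$
Suppose that the flow stays in $B$ and that its limit $\theta_\infty$ lies in $K_+$.

**Plateaus.** Call a time *slow* if $|\nabla E|\le\gamma$ at that time. At a slow time, $E$ is within $\eta$ of a unique element of $\mathcal C$. That element is at least $E(\theta_\infty)-\eta$, and therefore at least $E(\theta_\infty)>e$.

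For each element of $\mathcal C$ that occurs in this way, take the smallest interval containing the corresponding slow times. Since $E$ is monotone, it stays within $\eta$ of that element on the whole interval. We obtain disjoint closed intervals $J_1<\dots<J_{N'}$, with $N'\le N$ by Lemma A.1. The last one is unbounded, because all large times are slow.

On $J_j$ the trajectory has length at most $\omega(2\eta)\le\delta$. So it stays within $2\delta$ of a single point $\bar\theta_j\in K_+$.

Outside these intervals we have $\dot E<-\gamma^2$. Hence $S$ increases by at most $S_0$ in total outside them.

**Induction.** Put $A_j=(\sigma\min_{i\in G_j}|\xi_i|)^{2-p}$. Since $\xi$ is graded and $p\ge3$,
$$(\sigma|\xi_i|)^{p-2}\le\beta/A_{j-1}\qquad(i\in G_j,\ j\ge2). \tag{4}$$
In particular $A_{j-1}\le\beta A_j$. We claim that each $J_j$ is bounded, and that $S$ increases on it by at most $16A_j/(\kappa p)$.

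Assume the claim for the earlier intervals, and let $t_j$ be the first point of $J_j$. With $A_0=0$, summing a geometric series gives
$$S(t_j)\le S_0+\frac{32A_{j-1}}{\kappa p}.$$
By (3) and (4), every $i\in G_j$ satisfies
$$2pS(t_j)(\sigma|\xi_i|)^{p-2}<\frac\zeta2+\frac{64\beta}\kappa=\zeta .$$
Lemma A.2 then gives, for these $i$,
$$|\hat u_i(t_j)-\hat\xi_i|\le2\zeta,\qquad |u_i(t_j)|^{p-2}\ge\frac1{2A_j}.$$

Write $\bar P=P_{\bar\theta_j}$ and $M=M_{\bar\theta_j}$. Choose $i\in G_j$ such that $\hat\xi_i$ is within $\zeta$ of a maximizer of $\bar P$ on the sphere. The polynomial $\bar P$ is $pM$-Lipschitz on the unit ball, and $\bar\theta_j$ is improvable. Therefore
$$\bar P(\hat u_i(t_j))-\lambda\ge\kappa M-3\zeta pM=\tfrac34\kappa M .$$
Lemma A.3 now proves the claim for $J_j$.

For $j=N'$, the claim contradicts the unboundedness of $J_{N'}$. □

*Proof of Theorem 3.3.* Let $\theta$ be critical, and let $\theta^*=(u_j^*)$ have any width. The error is convex in the network function, so
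$$\mathrm{err}(\theta^*)\ge \mathrm{err}(\theta)+\sum_iP_\theta(u_i)-\sum_jP_\theta(u_j^*).$$
By (1) and Euler's identity, $P_\theta(u_i)=\lambda|u_i|^p$. Hence
$$E(\theta)\le E(\theta^*)+m_\theta\,\Omega(\theta^*). \tag{5}$$
Now suppose that $\theta$ is not improvable.

*Parts 1 and 2.* For a signed block, the maximum of $P_\theta$ on the sphere is $\|P_\theta\|$, so $M_\theta=m_\theta+2\lambda$. The inequality $m_\theta\le\kappa M_\theta$ then gives $m_\theta\le4\kappa\lambda$. By (5), we have $E(\theta)\le(1+4\kappa)E^*$ if $\lambda>0$, and $E(\theta)=E^*$ if $\lambda=0$. Proposition A.4 applies with these values of $e$, which proves part 2. For part 1, $E$ is coercive, so all trajectories with $\sigma\le1$ stay in one ball.

*Part 3.* The inputs have norm at most one, so $\|P_\theta\|\le2\sqrt{\mathrm{err}(\theta)}$. By (5),
$$\mathrm{err}(\theta)\le2\kappa\sqrt{\mathrm{err}(\theta)}\;\Omega(\theta^*).$$
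So Proposition A.4 applies with $e=4\kappa^2\Omega(\theta^*)^2$.

It remains to check boundedness. At each input $x$ we have $0\le\langle w_i,x\rangle^r\le f_\theta(x)$, and $f_\theta(x)$ is bounded in terms of the initial error. The component of $w_i$ orthogonal to all inputs does not move. So all trajectories with $\sigma\le1$ stay in one ball. □

## B. Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1.* Write $u_i=(a_i,w_i)$ and put
$$f_j=\sum_ia_iw_{ij}^2,\qquad g_1=-1-\frac{f_1}n,\qquad g_j=1-f_j\ \ (j\ge2),\qquad \mu=\frac{3n\lambda}2 .$$
After a constant rescaling of time, the flow is
$$\dot a_i=\sum_jg_jw_{ij}^2-\mu|u_i|a_i,\qquad \dot w_{ij}=(2a_ig_j-\mu|u_i|)\,w_{ij}. \tag{6}$$
If all $a_i$ are positive, then $f_1\ge0$, and the first data point alone gives $\mathrm{err}\ge1$.

**Step 1: all output weights become positive.** Divide the weights by $\sigma\sqrt n$, and use the time $\tau=\sigma\sqrt n\,t$. As $\sigma\to0$, system (6) tends on bounded sets to the decoupled system with $g=(-1,1,\dots,1)$.

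For one rescaled neuron, put $X=\sum_{j\ge2}w_j^2$, $Y=w_1^2$ and $R=(a^2+X+Y)^{1/2}$. The limit system gives
$$a'=X-Y-\mu Ra,\qquad X'=(4a-2\mu R)X,\qquad Y'=-(4a+2\mu R)Y.$$
These equations do not involve $n$. For $\mu=0$ and initial value $(a,X,Y)=(0,1,0)$, the solution is
$$a=\tan(\sqrt2\tau)/\sqrt2,\qquad X=1+2a^2,\qquad Y=0.$$
At $\tau_0=1/2$, it satisfies $a>0$ and $2a^2>Y$. By continuous dependence there is an absolute $\delta>0$ such that, whenever $\mu\le\delta$ and the initial value is within $\delta$ of $(0,1,0)$, the solution exists up to $\tau_0$ and satisfies the same two inequalities there.

By Gaussian and chi-squared tail bounds, all $h$ neurons have such initial values with probability at least $1-Che^{-cn}$. Decrease $c$ so that $\lambda\le c/n$ implies $\mu\le\delta$. Fix such a shape and such a $\lambda$. From now on, constants may depend on everything except $\sigma$.

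For small $\sigma$, we have found a time $t_0$ up to which $\theta=O(\sigma)$, and at which
$$a_i>0,\qquad 2a_i^2-w_{i1}^2\ge c_1\sigma^2\qquad\text{for all }i,$$
with $c_1>0$.

**Step 2: they stay positive.** For $t\ge t_0$, put
$$b_i=\exp\Big(-\mu\int_{t_0}^t|u_i|\Big)\in(0,1],\qquad (\alpha_i,v_i)=(a_i,w_i)/b_i .$$
Then (6) becomes
$$\dot\alpha_i=b_i\sum_jg_jv_{ij}^2,\qquad \dot v_{ij}=2b_i\alpha_ig_jv_{ij}.$$
So $|v_i|^2-2\alpha_i^2$ is constant, and it is $O(\sigma^2)$. The quantity $Q_i=2\alpha_i^2-v_{i1}^2$ satisfies
$$\dot Q_i=4b_i\alpha_i\sum_{j\ge2}g_jv_{ij}^2. \tag{7}$$
Let $t_1\le\infty$ be the first time at which some $Q_i$ falls to $Q_i(t_0)/2$. On $[t_0,t_1)$ all $a_i$ are positive. Hence $g_1<0$ there, and each $v_{i1}^2$ is nonincreasing.

On this interval we have $|\theta|\le R_0$ for a constant $R_0$. For $\lambda>0$, this follows from coercivity. For $\lambda=0$, the error bounds $\sum_jf_j=\sum_ia_i|w_i|^2$, while $a_i>0$ and $|w_i|^2-2a_i^2=O(\sigma^2)$.

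Let $g^-=\max_{j\ge2}\max\{-g_j,0\}$. If $j\ge2$ and $g_j<0$, then $f_j>1$. The two terms in the formula for $\dot w_{ij}$ then have the same sign. By the Cauchy–Schwarz inequality,
$$|\dot\theta|^2\ge4g_j^2\sum_ia_i^2w_{ij}^2\ge\frac{4g_j^2f_j^2}{\sum_iw_{ij}^2}\ge\frac{4g_j^2}{R_0^2}.$$
Thus $g^-\le R_0|\dot\theta|/2$, and Lemma 2.3 gives
$$\int_{t_0}^{t_1}g^-\,dt=O(1).$$

Whenever $Q_i\le Q_i(t_0)$, we have $2\alpha_i^2=Q_i+v_{i1}^2=O(\sigma^2)$, and hence also $|v_i|^2=O(\sigma^2)$. At such times (7) gives $\dot Q_i\ge-O(\sigma^3)\,g^-$. Therefore, on $[t_0,t_1)$,
$$Q_i\ge Q_i(t_0)-O(\sigma^3).$$
Since $Q_i(t_0)\ge c_1\sigma^2$, we get $t_1=\infty$ for small $\sigma$. The trajectory is bounded, so it converges, and its limit has $\mathrm{err}\ge1$. □

*Proof of Proposition 4.2.* The quantity $2a_i^2-|w_i|^2$ is conserved. When it is positive, $a_i$ keeps its sign and stays away from zero. For either sign, this happens with probability at least $e^{-O(n)}$, since it suffices that the shape has $|a_i|>\sqrt n$ and $|w_i|^2<2n$. For large $C'$, with probability at least $1-e^{-n}$ there are $n$ such neurons of each sign.

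Suppose that the trajectory is bounded and that its limit is not a global minimum. At the limit, $P_\theta(a,w)=a\,w^\top Aw$ for a symmetric matrix $A$, and $A\ne0$ by (5). Let $z$ be a unit eigenvector of $A$ with eigenvalue $\nu\neq0$, and take $n$ neurons with $\nu a_i>0$.

Criticality gives $Aw_i=0$, so these $w_i$ lie in $z^\perp$. Hence $\sum_ic_ia_iw_i=0$ for some nonzero vector $(c_i)$. Replacing $w_i$ by $w_i+tc_iz$ changes the error by
$$-t^2\nu\sum_ia_ic_i^2+O(t^4).$$
So the limit is a strict saddle. By the center-stable manifold theorem, applied to the time-one map as in Lee et al. (2019), the initial points that converge to strict saddles form a null set. □

## C. Proof of Theorem 4.3

**The global minimum.** The function $\rho$ has a nonzero Taylor coefficient of some degree $d\ge3$. The $d$-th powers of three pairwise non-proportional linear forms are linearly independent. So for pairwise non-parallel $x_1,x_2,x_3$, the vectors $(\rho\langle w,x_j\rangle)_{j\le3}$ span $\mathbb R^3$ as $w$ varies. Three neurons can therefore map these inputs to linearly independent vectors. We repeat this in each hidden layer and solve for the output weights, which gives error $0$.

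**The trap.** Write $W_0=(w\,|\,v)$ by columns. Let $g_0$ and $g_\pm$ be the outputs at $(1,0)$ and $(1,\pm1)$. Expanding the squares gives
$$\mathrm{err}=8+\frac13\sum_{j\in\{0,+,-\}}(g_j-1)^2+\frac{4s}3\,(g_++g_--2g_0). \tag{8}$$
This function is even in $v$.

Let $\mathcal P$ be the open cone on which all entries of $W_1,\dots,W_l$ are positive and $w_i>|v_i|$ for all $i$. On $\mathcal P$, all preactivations at the inputs $(1,t)$ with $|t|\le1$ are positive. By induction on the layers, $t\mapsto s\,f_\theta(1,t)$ is convex on $[-1,1]$. By (8), $\mathrm{err}\ge8$ on $\mathcal P$. So every point of $\mathcal P$ with error $8$ is a local minimum.

Put $p=l+1$ and $\pi(\theta)=2\rho'(0)^l\,W_l\cdots W_1w$. Since $\rho$ is odd and analytic, $\mathrm{err}-9+\pi$ is analytic and vanishes to order at least $p+2$ at the origin. It is also even in $v$. Near the origin we therefore have
$$\dot\theta=\nabla\pi(\theta)+O(|\theta|^{p+1}),\qquad |\dot v|\le C|\theta|^p|v|. \tag{9}$$

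**Step 1: the homogeneous flow.** Consider the flow $\theta'=\nabla\pi(\theta)$ started at $\xi$. It preserves volume, because $\pi$ is affine in each coordinate. It also satisfies $(|\theta|^2)'=2p\pi$.

In a closed ball centered at $0$, the points whose forward orbits stay in $\{\pi\le0\}$ thus form a forward invariant set of finite volume. By Poincaré's theorem, almost all of them are recurrent. But $\pi$ increases strictly away from its critical set, which is null. So for almost every $\xi$, the function $\pi$ eventually becomes positive.

Write $\theta=Ru$ with $|u|=1$, and change time by $d\tau=R^{p-2}dt$. The equations become
$$u'=\nabla_S\pi(u),\qquad R'=p\,\pi(u)R.$$
By the Łojasiewicz inequality on the sphere, $u$ converges to a critical point $u^*$ with $\pi^*=\pi(u^*)>0$.

At $u^*$ we have $\nabla\pi=p\pi^*u^*$. Put $x_0=e_1$ and $x_{j+1}=W_jx_j$. The gradient of $\pi$ with respect to $W_j$ has the form $yx_j^\top$, so $W_j=x_{j+1}x_j^\top/|x_j|^2$. Euler's identity in $W_j$ gives $|W_j|^2=1/p$. Hence
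$$W_j=p^{-1/2}\,\hat x_{j+1}\hat x_j^\top,\qquad \hat x_{l+1}=1 .$$
By submultiplicativity of the norm and the AM–GM inequality, $u^*$ is a global maximizer of $\pi$ on the sphere.

An orthogonal change of basis in a hidden layer preserves both $\pi$ and the Gaussian measure. So for Gaussian $\xi$, each hidden vector $\hat x_j$ is uniformly distributed on its sphere, and almost surely has no zero entry.

Since $\rho$ is odd, negating the incoming and outgoing weights of a neuron is an isometry that preserves the error. We may therefore assume that $u^*\in\mathcal P$.

**Step 2: the true flow keeps this direction.** Choose a closed neighborhood $U\subset\mathcal P$ of $u^*$ in the sphere, of radius $\delta$, on which
$$\pi\ge\pi^*/2,\qquad |\pi-\pi^*|^\vartheta\le C|\nabla_S\pi|$$
for some $\vartheta\in[\frac12,1)$. By (9), in the time $\tau$ the true flow satisfies
$$u'=\nabla_S\pi(u)+O(R^2),\qquad R'\ge cR,\qquad |v'|\le CR^2|v|,$$
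as long as $u\in U$ and $R\le\varepsilon$, where $\varepsilon$ is small.

Put $\Lambda=|\nabla_S\pi(u)|+R^2$ and $H=\pi(u)-\pi^*+KR^4$. For a large constant $K$,
$$H'\ge\Lambda^2/4,\qquad |H|^\vartheta\le C\Lambda,\qquad |u'|\le C\Lambda .$$
It follows that $|u'|\le CH'|H|^{-\vartheta}$, with a new constant $C$.

Suppose that this stage starts at a direction $u_0$. Then $H$ stays in the interval $[\pi(u_0)-\pi^*,\,K\varepsilon^4]$. The distance travelled by $u$ is therefore at most
$$C\big(|\pi(u_0)-\pi^*|^{1-\vartheta}+\varepsilon^{4(1-\vartheta)}\big).$$
Fix $\varepsilon$ small, and require $u_0$ to be close to $u^*$, so that this distance and $|u_0-u^*|$ are both less than $\delta/2$. Then the flow reaches $R=\varepsilon$ without leaving $U$. We also take $\varepsilon$ so small that $g_0<1$ on $\varepsilon U$.

By (9), the rescaled trajectory $\sigma^{-1}\theta(\sigma^{2-p}t)$ converges to the homogeneous flow on compact subintervals of the latter's interval of existence. So for all small $\sigma$, the true flow reaches such a direction $u_0$ with $R=O(\sigma)$. It then reaches a point $\theta_\sigma\in\varepsilon U$. During this last stage $\int R^2d\tau=O(\varepsilon^2)$, so $v=O(\sigma)$ at $\theta_\sigma$.

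**Step 3: convergence.** Let $\bar\theta$ be any limit point of $\theta_\sigma$ as $\sigma\to0$. It lies in $\mathcal P$, and it has $v=0$ and $g_0<1$. The subspace $v=0$ is invariant, and on it the flow is
$$\dot\theta=2(1-g_0)\nabla g_0 .$$
Starting from $\bar\theta$, all weights other than $v$ increase. The norm $|\nabla g_0|$ is at least the norm of the last hidden layer's output, so it is bounded below by a positive number. Thus $g_0\to1$, and the length $\int dg_0/|\nabla g_0|$ is finite.

The limit lies in $\mathcal P$ and has error $8$, so it is a local minimum. By Lemma 2.3 and continuous dependence, every trajectory that starts near $\bar\theta$ also converges to a point of $\mathcal P$ with error $8$. This holds for every limit point $\bar\theta$, and $\varepsilon U$ is compact. So it holds for the trajectory through $\theta_\sigma$ whenever $\sigma$ is small enough. □
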